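# Time-sensitive Federated Learning without a Staleness Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous coordination lets the edge servers of a federated edge intelligence (FEI) system train a shared model without waiting for each other. Xiao et al. bounded its error for strongly convex losses in terms of the staleness $\tau$, the largest gap between two servers' iteration counts. Their bound does not vanish once $\tau\ge\sqrt T$, whereas servers with unequal speeds have $\tau=\Theta(T)$ after $T$ iterations. We show that the same protocol needs no staleness bound. We prove a finite-time error bound for every schedule in terms of the *relative staleness* $\delta$, which compares the fractions of their own work that the servers have completed. With a suitable learning-rate offset, the protocol converges on all non-i.i.d. instances if and only if $\delta\to0$. For servers with positive, bounded long-run speeds, it has the optimal $1/T$ mean squared error if and only if $\delta=O(T^{-1/2})$. The coefficient of $\delta$ in our bound is optimal up to a universal factor. We also remove the bounded-gradient assumption with an offset of order $\kappa^{3/2}H$, where $\kappa$ is the condition number and $H$ is the largest local epoch number, and prove that this order is necessary.

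## 1 Introduction

An FEI system trains one model on data held by many edge servers. These servers differ in both speed and data distribution. Synchronous coordination makes every server wait for the slowest one. Asynchronous coordination removes the waiting, but fast servers then report more often and may pull the model toward their own data.

Xiao et al. [1] studied this trade-off in their time-sensitive federated learning (TS-FL) framework. Their most general guarantee [1, Theorem 3] concerns asynchronous coordination (TS-FL-ASC) among a selected set $\mathcal M$ of servers. It assumes gradients bounded by $G$ and staleness bounded by $\tau$. In the notation of Section 3, with $\gamma=\max\{8\kappa,\tau+H\}$, it bounds the excess loss after $T$ local iterations by

$$
L\|w^*-w^*_{\mathcal M}\|^2+O\Big(\frac{\kappa}{\mu(\gamma+T)}\Big[\sum_k\frac{\alpha_k^2\sigma_k^2}{n_k}+G^2\Big(\tau^2+\sum_k\alpha_ke_k^2\Big)+LD_{\mathcal M}+\mu^2\gamma\|w_0-w^*_{\mathcal M}\|^2\Big]\Big),\tag{1}
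$$

where $D_{\mathcal M}$ is a heterogeneity constant. To keep $\tau$ small, they propose forwarding data from slow servers to fast ones.

The following observation suggests that $\tau$ is the wrong quantity to control. In TS-FL-ASC, a server's learning rate $2/(\mu(\gamma+j))$ is indexed by its own iteration count $j$. If the server performs $r$ iterations per second, its learning rates between two late times $s<s'$ add up to about $(2/\mu)\ln(s'/s)$, whatever the value of $r$. Unequal speeds therefore cancel. The harm comes from changes in the servers' relative speeds.

The main contributions of this paper are as follows.

1. **A bound for every schedule.** Theorem 1 replaces $\tau$ by the relative staleness $\delta$. It implies (1) up to universal factors, turns $\tau^2/T$ into $\tau^2/T^2$, and remains effective when $\tau=\Theta(T)$. Theorem 2 removes $\kappa$ from the leading term by averaging.
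2. **Matching converses.** Theorem 4 shows that $\delta$ determines both convergence and its polynomial rate, schedule by schedule. Proposition 2 shows that the coefficient of $\delta$ cannot be improved.
3. **Sharp parameter dependence.** Theorem 3 identifies $\kappa^{3/2}H$ as the offset needed for stability under all schedules without bounded gradients. Proposition 1 gives the exact worst-case cost of server dropping.

Section 2 reviews earlier work, and Section 3 describes the model. Sections 4 and 5 contain the guarantees and their converses. Section 6 concludes, and the proofs are in the appendices.

## 2 Related Work

**Local SGD with Bounded Staleness:** The protocol goes back to Stich [2]. For $K$ servers with identical data and bounded gradients, he obtained the leading terms $\sigma^2/(\mu KT)+LG^2(H+\tau)^2/(\mu^2T^2)$. The analysis in [1] combines his argument with that of Li et al. [3]. For synchronous training, finer heterogeneity terms than ours are known [4], [5], and we do not improve that special case.

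**Asynchronous FL with Non-i.i.d. Data:** Under arbitrary delays, the heterogeneous-data bound of Mishchenko et al. [6] has a term that does not vanish. Existing remedies change the protocol. They assign work uniformly at random [7], collect gradients in phases [8], or store per-server information [9]. Closest to our setting, Fraboni et al. [10] and Mahran et al. [11] rescale each server's updates by its computation time. The guarantee in [11] covers non-convex losses, but requires known, fixed computation times that divide one another, as well as bounded heterogeneity. Our results require strong convexity and none of those conditions.

**Stochastic Approximation with Local Clocks:** The idea that locally indexed learning rates equalize update frequencies is due to Borkar [12]. He proved asymptotic convergence of coordinate-wise schemes under a balance condition on these rates. Nedić [13] used inverse update counts in broadcast-based optimization. We contribute a finite-time theory with local epochs and stale models, together with its converses.

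**Proof Techniques:** We use perturbed iterates [14], ordered by download time as in [6]. Subtracting partial sums of gradients at the optimum follows the analysis of random reshuffling in [15].

## 3 System Model

### 3.1 FEI Model

The objective is $F=\sum_kp_kF_k$, with positive weights summing to one, minimizer $w^*$ and minimum $F^*$. A set $\mathcal M$ of servers is selected, and the dropped servers have total weight $q<1$. Put

$$
\alpha_k=\frac{p_k}{1-q},\qquad F_{\mathcal M}=\sum_{k\in\mathcal M}\alpha_kF_k,\qquad w^*_{\mathcal M}=\arg\min F_{\mathcal M}.
$$

Sums over servers run over $\mathcal M$ unless stated otherwise. We assume throughout:

- **(A1)** Every $F_k$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^d$, and $\kappa=L/\mu$.
- **(A2)** Each iteration of server $k$ uses a fresh independent mini-batch of size $n_k$. Its gradient is unbiased for $\nabla F_k$ and has variance at most $\sigma_k^2/n_k$.

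In one *round*, server $k$ downloads the global model, performs $e_k$ SGD iterations, and uploads the change in its local model. The coordinator adds $\alpha_k$ times this change to the global model. Iteration $j=0,1,\dots$ of server $k$, counted over all its rounds, uses a gradient $g_{k,j}$ and the learning rate

$$
\eta_j=\frac{2}{\mu(\gamma+j)}.
$$

This is the learning rate of [1]. Let $H=\max_ke_k$, and let $N_k(s)$ count the iterations that server $k$ has uploaded by time $s\ge0$. The global model is

$$
v(s)=w_0-\sum_k\alpha_k\sum_{j<N_k(s)}\eta_jg_{k,j}.
$$

A *schedule* lists the download and upload times. Rounds have positive duration, rounds of one server do not overlap, and every bounded interval contains finitely many rounds. At equal times, uploads are processed first. The schedule is deterministic; a random schedule independent of the samples is covered by conditioning. Synchronous coordination is a special case.

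### 3.2 Problem Formulation

Fix a deadline $S$ and write $T_k=N_k(S)$. We seek bounds on the error of $v(S)$ that hold for every schedule. We write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$ and use $C$ for universal constants.

## 4 TS-FL with Arbitrary Schedules

### 4.1 Modeling the Staleness Effect

**Definition 1.** For $0\le s\le S$, the progress of server $k$ and the mean progress are

$$
\theta_k(s)=\frac{\gamma+N_k(s)}{\gamma+T_k},\qquad\theta(s)=\prod_k\theta_k(s)^{\alpha_k}.
$$

The *relative staleness* $\delta=\delta(S)$ is defined by

$$
\delta_k=\max_{s\le S}|\theta_k(s)-\theta(s)|,\qquad\delta^2=\sum_k\alpha_k\delta_k^2.
$$

We also set

$$
h_k=\frac{e_k}{\gamma+T_k},\qquad h^2=\sum_k\alpha_kh_k^2,\qquad V=\sum_k\frac{\alpha_k^2\sigma_k^2}{n_k(\gamma+T_k)}.
$$

Our main result is the following.

**Theorem 1.** *Let $\gamma\ge\max\{4\kappa,H\}$. Let $G$ be any number such that $\|\nabla F_k(w^*_{\mathcal M})\|\le G$ and $\|g_{k,j}\|_{\mathbb E}\le G$ for all $k\in\mathcal M$ and $j<T_k$. For every schedule,*

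$$
\|v(S)-w^*_{\mathcal M}\|_{\mathbb E}\le\mathcal E:=\frac2\mu\sqrt{\frac V3}+320\,\frac{\sqrt\kappa\,G}{\mu}(\delta+h)+\theta(0)^2\|w_0-w^*_{\mathcal M}\|.\tag{2}
$$

*Moreover, with $\Delta_{\mathcal M}=F(w^*_{\mathcal M})-F^*$,*

$$
\Big|\sqrt{\mathbb EF(v(S))-F^*}-\sqrt{\Delta_{\mathcal M}}\Big|\le\sqrt{L/2}\;\mathcal E.\tag{3}
$$

*Proof:* See Appendix A.

Here $G$ concerns only the gradients of the run and those at the optimum. Theorem 3 bounds it from (A1) and (A2) alone.

To compare with (1), suppose that every $T_k$ equals $T$ and that the counters never differ by more than $\tau$. Then $\delta\le\tau/(\gamma+T)$ and $\theta(0)=\gamma/(\gamma+T)$. Since $2\Delta_{\mathcal M}\le L\|w^*-w^*_{\mathcal M}\|^2$, the excess loss is at most

$$
L\|w^*-w^*_{\mathcal M}\|^2+O\Big(\frac{\kappa V}{\mu}+\frac{\kappa^2G^2(\tau^2+\sum_k\alpha_ke_k^2)}{\mu(\gamma+T)^2}+\frac{L\gamma^4\|w_0-w^*_{\mathcal M}\|^2}{(\gamma+T)^4}\Big).
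$$

Each term is bounded by a constant times its counterpart in (1), and the staleness term gains a factor $\kappa/(\gamma+T)$. In particular, $\tau=o(T)$ already suffices for convergence to $w^*_{\mathcal M}$.

The factor $\kappa$ in front of $V$ disappears if the coordinator averages its later models. Define

$$
s(u)=\min\{s:\theta(s)\ge u\},\qquad\bar v=2\int_{1/2}^1v(s(u))\,du.
$$

**Theorem 2.** *In the setting of Theorem 1, suppose that $\delta+h\le1/16$ and $\theta(0)\le1/4$. Then*

$$
\mathbb EF_{\mathcal M}(\bar v)-F_{\mathcal M}(w^*_{\mathcal M})\le C\Big(\frac V\mu+\frac{LG^2(\delta+h)^2}{\mu^2}+\mu\,\theta(0)^4\|w_0-w^*_{\mathcal M}\|^2\Big).
$$

*Proof:* See Appendix B.

This extends the rate of [2, Theorem 5.1] to non-i.i.d. data and unequal iteration counts, with $\delta+h$ in place of $(\tau+H)/T$.

### 4.2 Server Dropping

By (3), the excess loss tends to exactly $\Delta_{\mathcal M}$ when $\mathcal E\to0$. We bound this floor using the heterogeneity measure of [3], namely $\Gamma=F^*-\sum_kp_k\min F_k$, summed over all servers. A related bias bound for skewed server selection appears in [16].

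**Proposition 1.** *We have $\Delta_{\mathcal M}\le\frac{\kappa q}{1-q}\Gamma$. For every $\kappa\ge1$ and $q\in(0,1)$, equality is attained with $\Gamma>0$.*

*Proof:* See Appendix C.

### 4.3 Parameter Selection

The offset in (1) depends on $\tau$, and hence on the schedule. The next result gives an offset that works for all schedules and needs no gradient bound. Define

$$
\zeta=\max_k\|\nabla F_k(w^*_{\mathcal M})\|,\qquad\sigma=\max_k\frac{\sigma_k}{\sqrt{n_k}},\qquad B=\|w_0-w^*_{\mathcal M}\|+\frac{\zeta+\sigma}{\mu}.
$$

**Theorem 3.**

*(a) If $\gamma\ge24\kappa^{3/2}H$, then $G=4LB$ is admissible in Theorems 1 and 2 for every schedule and deadline.*

*(b) There is a universal $c>0$ with the following property. Let $\kappa$ be sufficiently large and $\max\{4\kappa,H\}\le\gamma\le c\kappa^{3/2}H$. Then some instance with $\zeta=\sigma=0$ and $B>0$, some schedule and some deadline satisfy $\|v(S)-w^*_{\mathcal M}\|\ge e^{c\kappa/2}B$.*

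*Proof:* See Appendix D.

### 4.4 Training Time

Suppose that server $k$ never waits and completes a round every $c_ke_k$ seconds. Thus $c_k$ is its time per iteration, including its share of communication. Unless all $c_k$ coincide, the staleness grows linearly with time.

**Corollary 1.** *If $\gamma\ge24\kappa^{3/2}H$, then for all $c_k>0$ and $S>0$,*

$$
\|v(S)-w^*_{\mathcal M}\|_{\mathbb E}\le\frac2\mu\Big(\frac1{3S}\sum_k\frac{\alpha_k^2\sigma_k^2c_k}{n_k}\Big)^{1/2}+C\kappa^{3/2}B\,\frac\gamma S\Big(\sum_k\alpha_kc_k^2\Big)^{1/2}.
$$

*Proof:* See Appendix E.

Take $M$ equally weighted servers with mini-batch variance $\sigma^2$, and let $\bar c$ be the mean of the $c_k$. As $\varepsilon\to0$, the time to reach mean squared error $\varepsilon$ is $O(\bar c\sigma^2/(M\mu^2\varepsilon))$. Tyurin [17, Theorem 2.3] shows that every randomized method needs time of this order on some quadratic instance, for small $\varepsilon$. He also shows that the phased method of [8] attains it up to a logarithm. By Corollary 1, TS-FL-ASC attains it without knowing the speeds, storing gradients or forwarding data.

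## 5 Lower Bounds on the Staleness Effect

We now show that relative staleness is a real obstruction. Fix $L$, $\mu$, the weights and the epoch numbers. An *instance* is a choice of initial model, losses and stochastic gradients satisfying (A1) and (A2).

**Theorem 4.** *Let $\gamma\ge24\kappa^{3/2}H$, and fix a schedule with $N_k(s)\to\infty$ for every $k\in\mathcal M$. As $S\to\infty$, the following hold.*

*(a) $\|v(S)-w^*_{\mathcal M}\|_{\mathbb E}\to0$ on every instance if and only if $\delta(S)\to0$.*

*(b) Suppose also that $N_k(s)=\Theta(s)$ for all $k$, and let $0<b\le1/2$. Then $\|v(S)-w^*_{\mathcal M}\|_{\mathbb E}=O(S^{-b})$ on every instance if and only if $\delta(S)=O(S^{-b})$. For noise-free instances, the equivalence holds for all $0<b\le1$.*

*Proof:* See Appendix F.

For example, $\delta(S)\to0$ whenever every $N_k(s)/s$ has a positive finite limit. Bounded speed ratios alone are not enough. Let server 2 run at unit speed, and let server 1 run at speed two on the intervals $[4^n,2\cdot4^n)$ and at unit speed otherwise. For $S=2\cdot4^n$, we get $\theta_1(S/2)\to2/5$ and $\theta_2(S/2)\to1/2$. The protocol therefore fails on some instance.

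The dependence on $\kappa$, $G$ and $\mu$ in the staleness term of (2) is also correct.

**Proposition 2.** *Let $\kappa\ge4$. There are noise-free three-server instances with $w_0=w^*_{\mathcal M}$, offsets $\gamma\ge24\kappa^{3/2}H$, and schedules with $h\le\delta$ and arbitrarily small $\delta$, for which an admissible $G$ satisfies*

$$
\|v(S)-w^*_{\mathcal M}\|\ge\frac{\sqrt\kappa\,G\,\delta}{80\mu}.
$$

*Proof:* See Appendix G.

## 6 Conclusion

The error of TS-FL-ASC is governed by relative staleness, which gives a finite-time bound for every schedule and an exact criterion for convergence. Load forwarding is therefore unnecessary for convergence when speeds are unequal but steady. Our results are theoretical and rely on strong convexity and on schedules independent of the samples. We have not shown that the term involving $h$, or the second-order term in Corollary 1, is optimal.

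## Appendix A: Proof of Theorem 1

Translate so that $w^*_{\mathcal M}=0$, and put

$$
\zeta_k=\nabla F_k(0),\qquad f_k(w)=F_k(w)-F_k(0)-\langle\zeta_k,w\rangle.
$$

Then $\sum_k\alpha_k\zeta_k=0$ and $\sum_k\alpha_kf_k=F_{\mathcal M}-F_{\mathcal M}(0)$. Write $\omega_k=\delta_k+h_k$ and $\omega=\delta+h$, so that $\sum_k\alpha_k\omega_k^2\le\omega^2$. We need two lemmas.

**Lemma 1.** *Let $f$ be $L$-smooth and $\mu$-strongly convex, with $f(0)=0$ and $\nabla f(0)=0$. For $0<\beta\le1/(2L)$ and $d=x-y$,*

$$
\|y-\beta\nabla f(x)+\beta\mu d\|^2\le(1-\beta\mu)^2\|y\|^2+\beta L\|d\|^2,\tag{4}
$$

$$
\|y-\beta\nabla f(x)\|^2\le\|y\|^2-\beta f(x)+2\beta L\|d\|^2.\tag{5}
$$

*Proof:* Put $a=\nabla f(x)-\mu x$ and $r=1-\beta\mu\ge1/2$. The function $f-\frac\mu2\|\cdot\|^2$ is convex and $L$-smooth, so co-coercivity gives $\|a\|^2\le L\langle a,x\rangle$. The left side of (4) equals

$$
\|ry-\beta a\|^2=r^2\|y\|^2-2r\beta\langle a,x\rangle+2r\beta\langle a,d\rangle+\beta^2\|a\|^2.
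$$

Now use $2\langle a,d\rangle\le\|a\|^2/L+L\|d\|^2$ and $\beta\le r/L$.

For (5), expand in the same way with $g=\nabla f(x)$. Use $2\langle g,d\rangle\le\|g\|^2/(2L)+2L\|d\|^2$, then $\|g\|^2\le L\langle g,x\rangle$ and $f(x)\le\langle g,x\rangle$. ∎

**Lemma 2.** *Suppose nonnegative numbers satisfy $Y_{i+1}\le(r_i^2Y_i^2+P_i)^{1/2}+Q_i$, and positive numbers $\pi_i$ satisfy $r_i\pi_{i+1}\le\pi_i$. Then*

$$
\pi_nY_n\le\Big(\pi_0^2Y_0^2+\sum_{i<n}\pi_{i+1}^2P_i\Big)^{1/2}+\sum_{i<n}\pi_{i+1}Q_i.
$$

*Proof:* Multiply the recursion by $\pi_{i+1}$ and use induction, with $((a+a')^2+P)^{1/2}\le(a^2+P)^{1/2}+a'$ for $a,a',P\ge0$. ∎

**Step 1: Ordering the iterations.** List the rounds uploaded by time $S$ in order of download time, breaking ties arbitrarily. Number their iterations consecutively as $i=0,\dots,I-1$. If $I=0$, then $\theta(0)=1$ and (2) is immediate, so assume $I\ge1$.

Iteration $i$ belongs to server $k_i$, has local index $j_i$, and evaluates a gradient $g_i$ at a point $x_i$. Its round was downloaded at time $s_i$. Any round uploaded by time $s_i$ was downloaded strictly earlier. Hence $x_i$ depends only on the samples of iterations preceding $i$ in the list. The noise $\xi_i=g_i-\nabla F_{k_i}(x_i)$ therefore has conditional mean zero given those samples, and

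$$
\|\xi_i\|_{\mathbb E}\le\min\{\sigma_{k_i}/\sqrt{n_{k_i}},\,G\}.
$$

Let $J_{l,i}$ count the iterations of server $l$ among the first $i$. Each server has at most one unfinished round at any time, so

$$
N_l(s_i)\le J_{l,i}\le J_{l,i+1}\le N_l(s_i)+e_l.\tag{6}
$$

Define

$$
\lambda_i=\frac{\alpha_{k_i}}{\gamma+j_i},\qquad\beta_i=\frac{2\lambda_i}{\mu}\le\frac1{2L},\qquad z_i=w_0-\sum_{n<i}\beta_ng_n.
$$

Then $z_I=v(S)$. Put $\phi_l(s)=e_l/(\gamma+N_l(s))\le1$ and $\phi=\sum_l\alpha_l\phi_l$.

By (6), $z_i$ differs from $v(s_i)$ by at most one $\alpha_l$-weighted round of each server $l$. The point $x_i$ differs from $v(s_i)$ by part of one round of server $k_i$. Thus

$$
\|x_i-v(s_i)\|_{\mathbb E}\le\frac{2G}\mu\phi_{k_i}(s_i),\qquad\|x_i-z_i\|_{\mathbb E}\le\frac{2G}\mu\big(\phi(s_i)+\phi_{k_i}(s_i)\big).\tag{7}
$$

Since $\theta\le\theta_l+\delta_l$ and $\theta_l\phi_l=h_l$, at every time $s\le S$ we have

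$$
\theta\phi_l\le\omega_l,\qquad\theta\phi\le\omega.\tag{8}
$$

**Step 2: A logarithmic clock.** Let

$$
\ell_{l,i}=\sum_{j=J_{l,i}}^{T_l-1}\frac1{\gamma+j},\qquad\psi_i=\exp\Big(-\sum_l\alpha_l\ell_{l,i}\Big).
$$

Then $\psi_i=e^{-\lambda_i}\psi_{i+1}$ and $\psi_I=1$. For integers $0\le N\le T$,

$$
0\le\sum_{j=N}^{T-1}\frac1{\gamma+j}-\ln\frac{\gamma+T}{\gamma+N}\le\frac1{\gamma+N}.\tag{9}
$$

This gives $\psi_0\le\theta(0)=\theta(s_0)$. Together with (6), it also gives

$$
|\ell_{l,n}+\ln\theta_l(s_i)|\le\phi_l(s_i)\qquad\text{for }n\in\{i,i+1\}.\tag{10}
$$

Average over $l$ and use $e^x\le1+2x$ on $[0,1]$. With (8), we obtain

$$
\psi_i\ge\theta(s_i)/e,\qquad\psi_{i+1}\le\min\{3\theta(s_i),\ \theta(s_i)+2\omega\}.\tag{11}
$$

Put $t_i=(\gamma+j_i)/(\gamma+T_{k_i})$ and $\nu_k=\delta_k+2\omega$. Then $\sum_k\alpha_k\nu_k^2\le9\omega^2$. Since $t_i\ge\theta_{k_i}(s_i)$, (11) gives $\psi_{i+1}\le t_i+\nu_{k_i}$. Both $\psi_{i+1}$ and $t_i$ lie in $[0,1]$, so

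$$
\psi_{i+1}^2\le t_i^2+2\nu_{k_i}.\tag{12}
$$

**Step 3: Removing the heterogeneity drift.** Define the deterministic vector

$$
m_i=\sum_{n\ge i}\beta_n\zeta_{k_n}=\frac2\mu\sum_l\alpha_l\ell_{l,i}\zeta_l.
$$

Because $\sum_l\alpha_l\zeta_l=0$, we may replace $\ell_{l,i}$ here by $\ell_{l,i}+\ln\theta(s_i)$. Because $\sum_l\alpha_l\ln(\theta_l/\theta)=0$,

$$
\sum_l\alpha_l|\ln(\theta_l/\theta)|=2\sum_l\alpha_l\big(\ln(\theta_l/\theta)\big)_+\le2\delta/\theta.
$$

By (8) and (10), it follows that

$$
\theta(s_i)\|m_i\|\le\frac{2G}{\mu}(\omega+2\delta)\le\frac{6G\omega}{\mu}.\tag{13}
$$

The shifted sequence $y_i=z_i-m_i$ satisfies $y_I=v(S)$ and

$$
y_{i+1}=y_i-\beta_i\nabla f_{k_i}(x_i)-\beta_i\xi_i.\tag{14}
$$

Set $Y_i=\|y_i\|_{\mathbb E}$ and $D_i=\|x_i-y_i\|_{\mathbb E}$. Add and subtract $\beta_i\mu(x_i-y_i)$ in (14). Inequality (4), orthogonality of the noise and Minkowski's inequality yield

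$$
Y_{i+1}\le\big((1-2\lambda_i)^2Y_i^2+P_i\big)^{1/2}+2\lambda_iD_i,\qquad P_i=2\kappa\lambda_iD_i^2+\beta_i^2\|\xi_i\|_{\mathbb E}^2.\tag{15}
$$

**Step 4: Summation.** By (7), (8) and (13),

$$
D_i\le\frac{2G}{\mu}\Big(\frac{4\omega}{\theta(s_i)}+\phi_{k_i}(s_i)\Big).
$$

By (6) and $\gamma\ge H$, we also have $\phi_{k_i}(s_i)\le2e_{k_i}/(\gamma+j_i)$. Hence (11) and (12) give

$$
U_i:=\psi_{i+1}^2D_i\le\frac{2G}\mu\Big(12\omega\psi_{i+1}+2h_{k_i}t_i+4\nu_{k_i}\frac{\gamma}{\gamma+j_i}\Big).
$$

The factors $\psi_{i+1}$, $t_i$ and $\gamma/(\gamma+j_i)$ lie in $[0,1]$. They satisfy

$$
\sum_i\lambda_i\psi_{i+1}\le2,\qquad\sum_{i:k_i=k}\lambda_it_i\le\alpha_k,\qquad\sum_{i:k_i=k}\frac{\lambda_i\gamma}{\gamma+j_i}\le2\alpha_k.
$$

The first inequality follows from $\psi_{i+1}-\psi_i\ge\lambda_i\psi_{i+1}/2$, and the last from $\sum_{j\ge0}(\gamma+j)^{-2}\le2/\gamma$. Summing directly, and then using Minkowski's inequality, we get

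$$
\sum_i\lambda_iU_i\le\frac{100G\omega}\mu,\qquad\Big(\sum_i\lambda_iU_i^2\Big)^{1/2}\le\frac{72G\omega}\mu.
$$

For the noise, use (12) and $\sum_{j<T_k}(\gamma+j)^2\le(\gamma+T_k)^3/3$:

$$
\Big(\sum_i\psi_{i+1}^4\beta_i^2\|\xi_i\|_{\mathbb E}^2\Big)^{1/2}\le\frac2\mu\sqrt{\frac V3}+\frac{4G}\mu\Big(\frac2\gamma\sum_k\alpha_k^2\nu_k^2\Big)^{1/2}\le\frac2\mu\sqrt{\frac V3}+\frac{9G\omega}\mu.
$$

Finally, (13) gives $\psi_0^2Y_0\le\theta(0)^2\|w_0\|+6G\omega/\mu$.

Apply Lemma 2 to (15) with $\pi_i=\psi_i^2$, which is allowed because $1-2\lambda_i\le e^{-2\lambda_i}$. The coefficients of $G\omega/\mu$ add up to at most $200+72\sqrt{2\kappa}+9+6\le320\sqrt\kappa$. Therefore

$$
\psi_n^2Y_n\le\mathcal E\quad(0\le n\le I),\qquad\sum_i\psi_{i+1}^4P_i\le\mathcal E^2.\tag{16}
$$

Taking $n=I$ proves (2).

Smoothness and $\|\nabla F\|^2\le2L(F-F^*)$ give

$$
F(w+d)-F^*\le\big(\sqrt{F(w)-F^*}+\sqrt{L/2}\,\|d\|\big)^2.
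$$

Thus $\sqrt{F-F^*}$ is $\sqrt{L/2}$-Lipschitz, and (3) follows from (2) by Minkowski's inequality. ∎

## Appendix B: Proof of Theorem 2

We keep the notation of Appendix A. Let $i_0$ be the first index with $\psi_{i_0}\ge1/8$. Apply (5) to (14), take expectations and sum over $i\ge i_0$. By (16),

$$
\sum_{i\ge i_0}\beta_i\mathbb Ef_{k_i}(x_i)\le Y_{i_0}^2+2\sum_{i\ge i_0}P_i\le3\cdot8^4\,\mathcal E^2.\tag{17}
$$

Call server $k$ *regular* if $\omega_k\le1/8$. The other servers have total weight at most $64\omega^2\le1/4$, so a regular server exists.

Fix a regular $k$ and $u\in[1/2,1)$. Since $\theta_k(0)\le3/8$, the local index $\lfloor u(\gamma+T_k)-\gamma\rfloor$ lies in $\{0,\dots,T_k-1\}$. Let $i=i(k,u)$ be its position in the list. Then $0\le u-\theta_k(s_i)\le h_k$, so

$$
|\theta(s_i)-u|\le\omega_k,\qquad\theta(s_i)\ge3/8.
$$

By (11), $\psi_i\ge3/(8e)>1/8$, and hence $i\ge i_0$.

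Each server uploads at most one round at any instant. The arithmetic–geometric mean inequality and (8) therefore bound every jump of $\theta$ by $\omega$. Consequently, $u\le\theta(s(u))\le u+\omega$.

For $s\le s'\le S$, the inequality $1/x\le2\ln(1+1/x)$, valid for $x\ge1$, gives

$$
\|v(s')-v(s)\|_{\mathbb E}\le\frac{4G}\mu\ln\frac{\theta(s')}{\theta(s)}.
$$

Apply this to the times $s_i$ and $s(u)$, in whichever order they occur, and use (7) and (8). We obtain

$$
\|v(s(u))-x_{i(k,u)}\|_{\mathbb E}\le CG(\omega_k+\omega)/\mu.\tag{18}
$$

Strong convexity gives $\mu\|x_i\|_{\mathbb E}\le\|\nabla F_k(x_i)-\zeta_k\|_{\mathbb E}\le2G$. Thus (18) also shows that $\|v(s(u))\|_{\mathbb E}\le CG/\mu$.

For regular servers, use $f_k(v)\le2f_k(x)+L\|v-x\|^2$, which holds because $\sqrt{f_k}$ is $\sqrt{L/2}$-Lipschitz. For the others, use $f_k(v)\le L\|v\|^2/2$. By Jensen's inequality,

$$
\mathbb EF_{\mathcal M}(\bar v)-F_{\mathcal M}(0)\le4\sum_{k\text{ regular}}\alpha_k\int_{1/2}^1\mathbb Ef_k(x_{i(k,u)})\,du+\frac{CLG^2\omega^2}{\mu^2}.
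$$

Each index $i$ is selected by a set of $u$ of length at most $1/(\gamma+T_k)$, and $\alpha_k/(\gamma+T_k)\le\mu\beta_i$. By (17), the first term is at most $C\mu\mathcal E^2$. Substituting the definition of $\mathcal E$ completes the proof. ∎

## Appendix C: Proof of Proposition 1

The case $q=0$ is trivial. Otherwise, write $F=(1-q)F_{\mathcal M}+qF_{\mathcal Q}$, where $F_{\mathcal Q}$ is the weighted average of the dropped losses. Put

$$
A=(1-q)\big(F_{\mathcal M}(w^*)-\min F_{\mathcal M}\big),\qquad A'=q\big(F_{\mathcal Q}(w^*)-\min F_{\mathcal Q}\big),\qquad\rho=\frac{\kappa q}{1-q}.
$$

Then $A+A'\le\Gamma$. Strong convexity and smoothness give

$$
\|w^*_{\mathcal M}-w^*\|^2\le\frac{2A}{(1-q)\mu},\qquad\|\nabla F_{\mathcal Q}(w^*)\|^2\le\frac{2LA'}q.
$$

Applying smoothness to $F_{\mathcal Q}$ once more,

$$
\Delta_{\mathcal M}=-A+q\big(F_{\mathcal Q}(w^*_{\mathcal M})-F_{\mathcal Q}(w^*)\big)\le-A+2\sqrt{\rho AA'}+\rho A\le\rho(A+A').
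$$

For equality, keep one server with loss $\mu w^2/2$ and drop one with loss $L(w-1)^2/2$. With $P=(1-q)\mu$ and $Q=qL$, we have $\Gamma=PQ/(2(P+Q))$ and $\Delta_{\mathcal M}=Q^2/(2(P+Q))=\rho\Gamma$. ∎

## Appendix D: Proof of Theorem 3

**Part (a).** Use the notation of Appendix A. The number $X=\max_i\|x_i\|_{\mathbb E}$ is finite, by induction over the finitely many iterations. Thus $G'=LX+\zeta+\sigma$ is admissible, and (7) gives

$$
\|x_i-z_i\|_{\mathbb E}\le D:=\frac{4HG'}{\mu\gamma}.
$$

The sequence $z_i$ satisfies (14) with the additional term $-\beta_i\zeta_{k_i}$. As in (15), $Z_i=\|z_i\|_{\mathbb E}$ obeys

$$
Z_{i+1}\le\big((1-\mu\beta_i)^2Z_i^2+\beta_iLD^2+\beta_i^2\sigma^2\big)^{1/2}+\beta_i(\mu D+\zeta).
$$

Fix $n$ and apply Lemma 2 with $\pi_i=\prod_{i\le i'<n}(1-\mu\beta_{i'})$. Since $\sum_{i<n}\pi_{i+1}\mu\beta_i\le1$ and $\mu\beta_i\le1$,

$$
Z_n\le\|w_0\|+\sqrt\kappa D+\sigma/\mu+D+\zeta/\mu.
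$$

Hence $X\le B+3\sqrt\kappa D$, and

$$
G'\le2LB+\frac{12\kappa^{3/2}H}{\gamma}G'\le2LB+\frac{G'}2.
$$

Therefore $G'\le4LB$.

**Part (b).** While a slow server computes, fast servers will turn the model through $180^\circ$ with little loss of length. The slow update then points away from the optimum. The turn uses the classical fact that projections onto slowly rotating lines almost preserve length.

Work in $\mathbb R^2$, with $m=\lceil\sqrt\kappa\rceil$ and $\vartheta=\pi/m$. For $l=1,\dots,m$, let $A_l$ have eigenvalue $\mu$ in the direction of angle $(l+1)\vartheta$ and eigenvalue $L$ in the perpendicular direction. Set

$$
t=\frac1{L-\mu}\ln\frac{\tan2\vartheta}{\tan\vartheta}.
$$

The matrix $e^{-tA_l}$ maps the unit vector at angle $(l-1)\vartheta$ to a vector at angle $l\vartheta$. Its length is $e^{-\mu t}\cos2\vartheta/\cos\vartheta=1-O(1/\kappa)$. Thus $e^{-tA_m}\cdots e^{-tA_1}$ maps every $x$ on the first coordinate axis to $-\chi x$, where $\chi\ge1-C_1/\sqrt\kappa$ for a universal $C_1$.

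Give server $l$ the loss $w^{\mathsf T}A_lw/2$, weight $\varepsilon$ and $e_l=1$. Give server $0$ the loss $L\|w\|^2/2$, weight $1-m\varepsilon$ and $e_0=H$. All gradients are exact, and $w_0=(1,0)$. Put $c=1/(2C_1+2)$ and $R=\lfloor c\kappa^{3/2}\rfloor$.

During each of the first $R$ rounds of server $0$, let servers $1,\dots,m$ take turns. In its turn, a server runs consecutive rounds until the sum of its weighted rates $\varepsilon\eta_j$ first reaches $t$. This is possible because the harmonic series diverges.

Apart from its first update, which may be stale, each turn is an Euler scheme with step sizes $O(\varepsilon)$. That first update is also $O(\varepsilon)$. As $\varepsilon\to0$, each of the finitely many turns therefore converges to multiplication by $e^{-tA_l}$.

If server $0$ starts round $r<R$ at $x$, it uploads $-b_rx$, where

$$
b_r=1-\prod_{j=rH}^{(r+1)H-1}\Big(1-\frac{2\kappa}{\gamma+j}\Big)\ge1-e^{-1/(c\sqrt\kappa)}\ge\frac1{2c\sqrt\kappa}
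$$

for large $\kappa$. In the limit $\varepsilon\to0$, this round maps the global model $x$ to $-(\chi+b_r)x$, and $\chi+b_r\ge1+\kappa^{-1/2}$. For large $\kappa$, we have $(1+\kappa^{-1/2})^R>e^{c\kappa/2}$. A sufficiently small $\varepsilon>0$ gives the claim. ∎

## Appendix E: Proof of Corollary 1

Put $\rho_k=\gamma c_k/S$ and $\rho^2=\sum_k\alpha_k\rho_k^2$. Since $\gamma\ge e_k$, we have $s/c_k\le\gamma+N_k(s)\le\gamma+s/c_k$. Hence

$$
\frac sSe^{-\rho_k}\le\theta_k(s)\le\frac sS+\rho_k,\qquad\frac sSe^{-\rho}\le\theta(s)\le\frac sS+\rho,
$$

where the last bound uses the arithmetic–geometric mean inequality. It follows that $\delta\le2\rho$, $h\le\rho$ and $\theta(0)^2\le\theta(0)\le\rho$. Also, $V\le S^{-1}\sum_k\alpha_k^2\sigma_k^2c_k/n_k$. Substitute these bounds and $G=4LB$ into (2). ∎

## Appendix F: Proof of Theorem 4

**Sufficiency.** By Theorem 3(a), $G$ can be chosen independently of $S$. The quantities $V$, $h$ and $\theta(0)$ are all $O(1/\min_kT_k)$, and we may take $V=0$ without noise. Every sufficiency claim follows from (2).

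**Necessity.** Fix $k$ and consider the noise-free scalar instance

$$
F_l(w)=\frac\mu2w^2+\mu(\mathbf 1\{l=k\}-\alpha_k)w,
$$

for which $w^*_{\mathcal M}=0$. Let $w_{l,j}$ be the point used in iteration $j$ of server $l$. Put

$$
\Lambda_l=\sum_{j=N_l(s)}^{T_l-1}\frac1{\gamma+j},\qquad\Lambda=\sum_l\alpha_l\Lambda_l.
$$

Summing the updates between $s$ and $S$ gives

$$
2\alpha_k(\Lambda_k-\Lambda)=v(s)-v(S)-2\sum_l\alpha_l\sum_{j=N_l(s)}^{T_l-1}\frac{w_{l,j}}{\gamma+j}.\tag{19}
$$

Let $s'$ be the download time of the round containing iteration $j$ of server $l$. Then $N_l(s')>j-H$. Each local iteration increases $|w|$ by at most $2/(\gamma+j')$, where $j'$ is its index. Therefore

$$
|w_{l,j}|\le|v(s')|+\frac{4H}{\gamma+j}.\tag{20}
$$

For (a), suppose that $v(S)\to0$. Then $w_{l,j}\to0$ by (20). By (9) and (19), for every $\varepsilon\in(0,1/2]$ there is a time $s_\varepsilon$ such that

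$$
|\ln(\theta_k(s)/\theta(s))|\le\varepsilon(1-\ln\theta(s))\qquad\text{whenever }s_\varepsilon\le s\le S.
$$

At these times, $\max\{\theta_k,\theta\}\le e^\varepsilon\theta^{1-\varepsilon}\le2\sqrt\theta$. Hence

$$
|\theta_k-\theta|\le\max\{\theta_k,\theta\}\,|\ln(\theta_k/\theta)|\le2\varepsilon\sqrt\theta\,(1-\ln\theta)\le3\varepsilon.
$$

For $s<s_\varepsilon$, both $\theta_k(s)$ and $\theta(s)$ tend to zero uniformly as $S\to\infty$. Thus $\delta_k\to0$.

For (b), suppose that $v(S)=O(S^{-b})$ with $0<b\le1$. Since $N_l(s)=\Theta(s)$, we have $s'=\Omega(j)$ in (20), so $w_{l,j}=O(j^{-b})$. By (9) and (19), $|\ln(\theta_k(s)/\theta(s))|=O(s^{-b})$, uniformly in $S\ge s$.

Beyond a fixed initial time, we also have $\max\{\theta_k(s),\theta(s)\}=O(s/S)$. It follows that

$$
|\theta_k(s)-\theta(s)|=O(s^{1-b}/S)=O(S^{-b}).
$$

Before that time, both quantities are $O(1/S)$. Thus $\delta_k=O(S^{-b})$. Since $k$ was arbitrary, both necessity claims follow. ∎

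## Appendix G: Proof of Proposition 2

Take three equally weighted servers with $e_k=1$ and losses $F_k(w)=w^{\mathsf T}A_kw/2+\langle\zeta_k,w\rangle$ on $\mathbb R^2$. With $a=\sqrt{\mu L}/2$, set

$$
A_1=A_3=\begin{pmatrix}L/2&-a/2\\-a/2&2\mu\end{pmatrix},\qquad A_2=\begin{pmatrix}L/2&a\\a&2\mu\end{pmatrix},\qquad\zeta_1=-\zeta_3=\begin{pmatrix}1\\0\end{pmatrix},\qquad\zeta_2=0.
$$

For $\kappa\ge4$, both $A_k-\mu I$ and $LI-A_k$ have nonnegative diagonal entries and determinant, so (A1) holds. The optimum is $0$, and we take $w_0=0$.

Fix a small $\varepsilon>0$ and an integer $\gamma$. In cycle $n=1,\dots,n_0$, servers $1,2,3$ in turn advance until $\gamma+N_k=\lceil\gamma e^{n\varepsilon}\rceil$. As $\gamma\to\infty$, each turn converges to the gradient flow of $F_k$ for time $t=2\varepsilon/(3\mu)$. As in Appendix D, the one possibly stale update in each turn vanishes in this limit.

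The flow maps $x$ to

$$
e^{-tA_k}x-t\zeta_k+\tfrac12t^2A_k\zeta_k+O(t^3),
$$

where the implied constants may depend on $L$ and $\mu$. Put $\Sigma=A_1+A_2+A_3=\operatorname{diag}(3L/2,6\mu)$. One cycle is the affine map

$$
x\mapsto Px+\tfrac12t^2(\Sigma+A_2)\zeta_1+O(t^3),\qquad P=I-t\Sigma+O(t^2),\qquad\|P\|<1.
$$

Its fixed point is

$$
x^\circ=\tfrac t2(I+\Sigma^{-1}A_2)\zeta_1+O(t^2).
$$

The second coordinate of $x^\circ$ is

$$
\frac{t\sqrt\kappa}{24}+O(t^2)=\frac{\sqrt\kappa\,\varepsilon}{36\mu}+O(\varepsilon^2).
$$

Starting from zero, the models at the ends of the cycles converge to $x^\circ$ and have norm at most $2\|x^\circ\|$. The whole limiting trajectory is therefore $O(t)$, uniformly in $n_0$.

Choose $\varepsilon$ small, then $n_0$ large, and then $\gamma$ large. We obtain that $G=2$ is admissible and that $\|v(S)\|\ge\sqrt\kappa\,\varepsilon/(40\mu)$ at the end of cycle $n_0$.

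All $T_k$ are equal, so $\delta\le1-e^{-\varepsilon}+o(1)\le\varepsilon$ as $\gamma\to\infty$. When server $1$ finishes its last turn, $\theta_1=1$ and $\theta\to e^{-2\varepsilon/3}$. Thus $\delta$ stays bounded away from zero while $h\to0$. For large $\gamma$, we conclude that $h\le\delta$ and $\|v(S)\|\ge\sqrt\kappa\,G\delta/(80\mu)$. ∎
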